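\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Regret Bound for Online Expert Selection\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazumdar, Dong, R\'ubies Royo, Tomlin and Sastry showed that an Upper Confidence Bound (UCB) rule for switching among expert policies in a Markov decision process (MDP) has logarithmic regret. We give a short, self-contained proof. One inequality about a single iteration replaces their stopping times, the Azuma--Hoeffding inequality, and the union bound over sample sizes. For the same algorithm, we obtain smaller constants under a weaker hypothesis. The published bound has the current horizon $T_n$ in a place where its proof supports only the initial horizon $T_0$. We show by example that this correction is necessary, and we give two conditions under which the printed form does hold.
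\end{abstract}

\section{Introduction}

A controller that is handed several pre-trained policies, or \emph{experts}, can find the best one by trying them in the environment. This resembles a multi-armed bandit problem, except that each expert inherits the state left by its predecessor. The rewards of an expert are therefore neither independent nor identically distributed.

\citet{Mazumdar2017} deal with this by following the expert chosen at iteration $n$ for $T_n$ time steps, and by widening the confidence bounds of the UCB algorithm to cover the transient. Their main result, Proposition~4 of that paper, bounds the expected regret. Its proof re-indexes the rewards of each expert by the random times at which that expert is called, so that the classical analysis can be imitated.

In this paper, we show that the re-indexing, and the machinery that comes with it, can be dropped. We track the squared accumulated noise of an expert divided by its number of uses. One line of algebra controls how this ratio changes in an iteration. This gives a confidence bound directly at the random sample size, and the regret bound follows by summing $1/m^2$. The complete proof consists of Propositions~\ref{prop:bias}--\ref{prop:main}.

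One symbol in the original statement needs correcting. Its denominator is printed as $(\Delta_e-2K_e/T_n)^2$, whereas the argument given for it yields $(\Delta_e-2K_e/T_0)^2$. We prove the latter bound in full generality. The printed bound is false in general, as we show in Section~\ref{sec:example}. It is true if the required lower bound on $T_0$ is tripled, and it is true for all large $n$ on any fixed problem with $T_n\to\infty$. Section~\ref{sec:example} and the appendices concern only this discrepancy, and the main proof does not use them.

\subsection{Notation}

We write $\I\{A\}$ for the indicator of an event $A$, and $H_k=\sum_{j=1}^k 1/j$, with $H_0=0$. Logarithms are natural, so $H_k\le 1+\log k$ for $k\ge1$. The letter $e$ always denotes an expert. Time steps of the MDP are indexed by $t$, and iterations of the bandit algorithm by $m$ or $n$, all starting from $0$.

\section{Background}

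Confidence-bound rules with logarithmic regret go back to \citet{Lai1985}. The finite-time analysis of \citet{Auer2002} takes a union bound over the iteration and the sample sizes of two arms. The textbook version~\citep{Bubeck2012} shortens this triple sum to a double sum, and still needs a tail bound for each fixed sample size. Selection among given policies in an MDP was studied, with a different algorithm, by \citet{Azar2013}. The only earlier proof we know of the bound considered here is that of~\citep{Mazumdar2017}, which follows~\citep{Auer2002}. The sequel~\citep{Rubies2020} restates the bound, again with $T_n$, and refers back for the proof.

Ratios like the one we track are called self-normalized. They are usually handled by the method of mixtures, which integrates a family of exponential supermartingales against a Gaussian density~\citep{Pena2004}. The work closest to ours is that of \citet[Sections 3--4]{Abbasi2011}, who use this method to remove the union bound over sample sizes for a modified UCB algorithm in the classical setting. Their concentration bound is sharper than the one we need.

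The devices we use in place of the mixture also have precedents. \citet{Dani2008} expand a self-normalized error one step at a time and then apply Freedman's inequality. Choosing the parameter of an exponential martingale from past data is an old idea in sequential analysis; see the account in~\citep{Kirschner2025}. \citet{Chen2026} derive self-normalized bounds by combining such a supermartingale with a regret bound for online regression. Proposition~\ref{prop:noise} is a scalar instance of this mechanism, and we do not claim it as a new concentration result. Our contributions are the resulting proof for expert selection, the improved bound, and the counterexample.

\section{Problem Formulation and Analysis}

We first recall the setting of~\citep{Mazumdar2017}. We then bound the bias caused by the dynamics and the noise in the rewards, and combine the two.

\subsection{Problem Statement}

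A controller has a finite set of experts $\Ec$ and a fixed sequence of positive integer horizons with $T_m\ge T_0$ for all $m$. Let $t_m=\sum_{j<m}T_j$. At iteration $m$ it picks an expert $e_m$, using its earlier choices and rewards and possibly independent randomness. It follows that expert for $T_m$ time steps and records the average reward
\[
X_m=\frac1{T_m}\sum_{t=t_m}^{t_{m+1}-1}r_t .
\]
The number of uses of $e$ before iteration $m$ is $N_e(m)=\sum_{j<m}\I\{e_j=e\}$.

\subsection{Environment and Expert Assumptions}

The environment is an MDP with a finite state space $\Sc$, an arbitrary initial distribution, and random rewards $r_t\in[0,1]$. At each step an observation is drawn from a kernel depending on the current state $s_t$, and the expert maps it, possibly at random, to an action. Each expert $e$ thus induces a Markov chain on $\Sc$, with kernel $\tilde P_e$, and an expected one-step reward $f_e:\Sc\to[0,1]$.

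These chains are assumed irreducible and aperiodic. By the convergence theorem for finite chains~\citep[Theorem 4.9]{Levin2017}, each has a stationary distribution $\mu_e$ and constants $C_e>0$, $\alpha_e\in(0,1)$ with
\begin{equation}\label{eq:mix}
\|\tilde P_e^{\,t}(s,\cdot)-\mu_e\|_1\le C_e\alpha_e^t\qquad\text{for all } s\in\Sc,\ t\ge0 .
\end{equation}
Fix any such constants and let $K_e=C_e/(1-\alpha_e)$.

\subsection{Bias and Regret Decomposition}

\begin{definition}[Regret]
The steady-state reward of $e$ is $\bar R^e=\sum_s\mu_e(s)f_e(s)$. Let $e^*$ maximize it, and write $\bar R^*=\bar R^{e^*}$, $K_*=K_{e^*}$ and $\Delta_e=\bar R^*-\bar R^e$. The regret after $n$ iterations is\footnote{The definition in~\citep{Mazumdar2017} sums up to $n$, while the proofs there sum up to $n-1$. Including $X_n$ lowers the regret by at most $1$, so all of our results hold under either reading.}
\[
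r(n)=n\bar R^*-\sum_{m=0}^{n-1}X_m .
\]
\end{definition}

We use a single filtration. Let $\Fc_m$ be generated by the states up to time $t_m$, the rewards before time $t_m$, and the choices $e_0,\dots,e_m$. Put $p_m=\E[X_m\mid\Fc_m]$. The following two estimates are those of~\citep{Mazumdar2017}, with the mixing terms halved.

\begin{proposition}[Bias and regret decomposition]\label{prop:bias}
For every controller, $|p_m-\bar R^{e_m}|\le K_{e_m}/(2T_m)$, and
\begin{equation}\label{eq:decomp}
\E[r(n)]\le\sum_{e\ne e^*}\E[N_e(n)]\left(\Delta_e+\frac{K_e}{2T_0}\right)+\frac{K_*}{2}\sum_{m=0}^{n-1}\frac1{T_m}.
\end{equation}
\end{proposition}

\begin{proof}
Given $\Fc_m$, iteration $m$ runs the chain of $e=e_m$ from $s_{t_m}$. A difference of probability vectors sums to zero, so
\[
p_m-\bar R^e=\frac1{T_m}\sum_{t=0}^{T_m-1}\sum_{s\in\Sc}\bigl(\tilde P_e^{\,t}(s_{t_m},s)-\mu_e(s)\bigr)\bigl(f_e(s)-\tfrac12\bigr).
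\]
The first claim follows from $|f_e-\frac12|\le\frac12$ and~\eqref{eq:mix}. Hence
\[
\E[r(n)]=\E\sum_{m<n}(\bar R^*-p_m)\le\E\sum_{m<n}\left(\Delta_{e_m}+\frac{K_{e_m}}{2T_m}\right).
\]
Grouping the terms by expert, and using $T_m\ge T_0$ when $e_m\ne e^*$, gives~\eqref{eq:decomp}.
\end{proof}

\subsection{Upper Confidence Bound Algorithm}

The algorithm of~\citep{Mazumdar2017}, with their confidence level $\delta(m)=m^{-4}$, chooses $e_m$ to maximize the index
\[
U_e(m)=\frac1{N_e(m)}\sum_{j<m}\I\{e_j=e\}X_j+\frac{K_e}{T_0}+\sqrt{\frac{8\log m}{N_e(m)}} .
\]
An untried expert has index $+\infty$, and any maximizer may be chosen.

\subsubsection{A confidence bound from a single iteration}

We need Hoeffding's lemma~\citep{Hoeffding1963}: for a random variable $X\in[0,1]$ and any real $\lambda$,
\begin{equation}\label{eq:hoeffding}
\E\exp\bigl(\lambda(X-\E X)\bigr)\le\exp(\lambda^2/8).
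\end{equation}
Indeed, the logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $X$ under a tilted law, which is at most $1/4$.

Define the accumulated noise of expert $e$ and its normalized square by
\[
M_e(m)=\sum_{j<m}\I\{e_j=e\}(X_j-p_j),\qquad Q_e(m)=\frac{M_e(m)^2}{N_e(m)},
\]
where $0/0=0$.

\begin{proposition}[Noise bound]\label{prop:noise}
For every controller and expert $e$, the process $\Phi_e(m)=\exp\bigl(2Q_e(m)-2H_{N_e(m)}\bigr)$ is a supermartingale. For all $m\ge1$,
\[
\Pr\bigl(Q_e(m)\ge2\log m\bigr)\le 8/m^2 .
\]
\end{proposition}

\begin{proof}
If $e_m\ne e$, then $\Phi_e(m+1)=\Phi_e(m)$. Otherwise, write $M,N,Q$ for the values at iteration $m$, and let $\xi=X_m-p_m$. Expand the square, use $\xi^2\le1$, and apply~\eqref{eq:hoeffding} conditionally on $\Fc_m$ with $\lambda=4M/(N+1)$:
\begin{equation}\label{eq:step}
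\E\left[\exp\frac{2(M+\xi)^2}{N+1}\,\middle|\,\Fc_m\right]
\le\exp\left(\frac{2M^2+2}{N+1}+\frac{2M^2}{(N+1)^2}\right)
\le\exp\left(2Q+\frac2{N+1}\right).
\end{equation}
The last step uses $M^2=NQ$ and $N(N+2)\le(N+1)^2$. Multiplying by $\exp(-2H_{N+1})$ gives the supermartingale property, so $\E\Phi_e(m)\le\Phi_e(0)=1$.

If $Q_e(m)\ge2\log m$, then $\Phi_e(m)\ge m^4\exp(-2-2\log m)\ge m^2/8$. Markov's inequality finishes the proof.
\end{proof}

\subsubsection{The regret bound}

\begin{proposition}[Regret of the UCB algorithm]\label{prop:main}
Suppose that $\gamma_e=\Delta_e-\frac{3K_e}{2T_0}>0$ for all $e\ne e^*$. Then, for all $n\ge1$,
\[
\E[r(n)]\le\sum_{e\ne e^*}\left(\frac{18\log n}{\gamma_e^2}+3\right)\left(\Delta_e+\frac{K_e}{2T_0}\right)+\frac{K_*}2\sum_{m=0}^{n-1}\frac1{T_m}.
\]
\end{proposition}

\begin{proof}
Consider any expert with $N_e(m)\ge1$ and $Q_e(m)<2\log m$. Its empirical mean differs from $\bar R^e$ by a bias of at most $K_e/(2T_0)$, by Proposition~\ref{prop:bias}, and a noise of size $|M_e(m)|/N_e(m)<\sqrt{2\log m/N_e(m)}$. Since $\sqrt2+\sqrt8=\sqrt{18}$,
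\begin{equation}\label{eq:sandwich}
\bar R^e\le U_e(m)<\bar R^e+\frac{3K_e}{2T_0}+\sqrt{\frac{18\log m}{N_e(m)}} .
\end{equation}
The left inequality also holds for an untried expert.

Now fix $e\ne e^*$ and $n\ge2$, and let $w=\lceil18\log n/\gamma_e^2\rceil$. As $\gamma_e\le1$, we have $w\ge13$. Suppose $m<n$ and $N_e(m)\ge w$, so that also $m\ge w$. If $Q_e(m)$ and $Q_{e^*}(m)$ are both below $2\log m$, then~\eqref{eq:sandwich} gives $U_e(m)<\bar R^*\le U_{e^*}(m)$, and $e$ is not chosen. By Proposition~\ref{prop:noise}, therefore,
\[
\E[N_e(n)]\le w+\sum_{m\ge w}\frac{16}{m^2}\le w+\frac{16}{w-1}\le\frac{18\log n}{\gamma_e^2}+3 .
\]
The final bound is trivial for $n=1$. Substituting it into~\eqref{eq:decomp} completes the proof.
\end{proof}

\begin{corollary}[The bound of Mazumdar et al.]\label{cor:original}
Suppose that $\Delta_e>2K_e/T_0$ for all $e\ne e^*$. Then, for all $n\ge1$, the inequality
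\begin{equation}\label{eq:original}
\E[r(n)]\le\sum_{e\ne e^*}\left(\frac{32\log n}{(\Delta_e-2K_e/\tau)^2}+1+\frac{\pi^2}3\right)\left(\Delta_e+\frac{K_e}{T_0}\right)+K_*\sum_{m=0}^{n-1}\frac1{T_m}
\end{equation}
holds with $\tau=T_0$. If $\Delta_e\ge6K_e/T_0$ for all $e\ne e^*$, it also holds with $\tau=T_n$.
\end{corollary}

\begin{proof}
Compare with Proposition~\ref{prop:main} term by term. For the first claim, $\gamma_e\ge\Delta_e-2K_e/T_0>0$. For the second, $\gamma_e\ge\frac34\Delta_e$, so $18/\gamma_e^2\le32/\Delta_e^2\le32/(\Delta_e-2K_e/T_n)^2$.
\end{proof}

If $T_m\ge T_0+cm$ for some $c>0$, then $\sum_{m<n}1/T_m\le1/T_0+c^{-1}\log(1+cn/T_0)$. The expected regret is then $O(\log n)$.

\subsection{Comments}

The proof in~\citep{Mazumdar2017} introduces the stopping times at which each expert is called, and a separate filtration for each expert that includes the state at its next call. It applies the Azuma--Hoeffding inequality at every fixed sample size. It then imports the counting inequality of~\citep{Auer2002} and sums over the iteration and both sample sizes. Inequality~\eqref{eq:step} takes the place of these steps. It also needs neither the continuum of supermartingales nor the Gaussian integral of the method of mixtures. What we keep from the earlier proofs is the bias estimate and the usual comparison of two indices.

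The statement printed in~\citep{Mazumdar2017,Rubies2020} is~\eqref{eq:original} with $\tau=T_n$, under the hypothesis $\Delta_e>2K_e/T_0$. The symbol $T_n$ enters the proof in~\citep{Mazumdar2017} when the condition $\Delta_e>2K_e/T_0+2\sqrt{8\log n/w}$ is rearranged and $T_0$ is replaced by $T_n$. For constant horizons this changes nothing. For growing horizons, the printed form is eventually true on each fixed problem.

\begin{proposition}[The printed form for large $n$]\label{prop:eventual}
Fix the MDP, the experts and the horizons. If $T_m\to\infty$ and $\Delta_e>2K_e/T_0$ for all $e\ne e^*$, then~\eqref{eq:original} holds with $\tau=T_n$ for all sufficiently large $n$.
\end{proposition}

The proof is in Appendix~\ref{app:eventual}. We show next that the restriction on $n$ cannot be removed.

\section{A Counterexample to the Printed Form}\label{sec:example}

\subsection{Setup}

Let $L$ be a large multiple of $6$. The MDP is fully observed and has states $\{0,1,\dots,L\}$. There are two experts, each of which always plays its own action.
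\begin{itemize}
\item Expert $e^*$ earns reward $1$ and moves to state $L$.
\item Expert $e$ earns reward $\I\{s\ne0\}$ in state $s$. It moves to $0$ with probability $1/L$, and to $\max\{s-1,0\}$ otherwise.
\end{itemize}
After every move, independently with probability $L^{-3}$, the state is \emph{reset} to a uniformly random one. This makes both chains irreducible and aperiodic. The horizons grow linearly, as proposed in~\citep{Mazumdar2017}: we take $T_m=25L/6+m$.

The chain of $e^*$ mixes in one step, so we may take $C_{e^*}=2$ and $\alpha_{e^*}=1/2$, giving $K_*=4$. All rows of $\tilde P_e$ dominate a common measure of mass at least $1/L$. Thus $\tilde P_e$ contracts the $\ell_1$ distance between distributions by the factor $1-1/L$, and we may take $C_e=2$ and $\alpha_e=1-1/L$. This gives $K_e=2L$ and $K_e/T_0=0.48$.

Under $e$, any $L$ steps without a reset end in state $0$, so $\bar R^e\le L^{-2}$. Since $\bar R^*=1$, the hypothesis holds: $\Delta_e\ge1-L^{-2}>0.96=2K_e/T_0$.

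\subsection{Result}

\begin{proposition}[Failure of the printed form]\label{prop:counter}
In this example, let $n=\lceil L\log L\rceil$ and $L\to\infty$. The right side of~\eqref{eq:original} with $\tau=T_n$ is $(47.36+o(1))\log L$, but $\E[r(n)]\ge49\log L$ for all large $L$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. The poor expert keeps inheriting a good state from the best one, which inflates its index. Its uses accumulate while the horizon is still close to $T_0$, and a large value of $T_n$ later on cannot undo them.

\section{Conclusion}

We have derived the logarithmic regret of UCB expert selection from a geometric series for the bias and a one-step inequality for the noise. The argument lowers the leading constant from $32$ to $18$ and relaxes the gap condition from $2K_e/T_0$ to $3K_e/(2T_0)$. The MDP enters only through Proposition~\ref{prop:bias}, so the same proof applies to any rewards in $[0,1]$ whose conditional means obey that estimate.

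\appendix

\section{Proof of Proposition~\ref{prop:eventual}}\label{app:eventual}

\begin{proof}
Fix $e\ne e^*$, and choose $g$ with $\Delta_e/2<g<\Delta_e-K_e/T_0$. The $(j+1)$th use of $e$ occurs at iteration $j$ or later. By Proposition~\ref{prop:bias}, the average bias of the first $k$ uses is therefore at most
\[
b_k=\frac{K_e}{2k}\sum_{j<k}\sup_{i\ge j}\frac1{T_i},
\]
which tends to $0$.

Call a use of $e$ at iteration $m$, with $k=N_e(m)\ge1$, \emph{exceptional} if $Q_{e^*}(m)\ge2\log m$ or $Q_e(m)\ge2\log k$. For each $m$, the first case has probability at most $8/m^2$. For each $k$ there is at most one use, and the second case forces $\sup_m\Phi_e(m)\ge k^2/8$. This has probability at most $8/k^2$ by Ville's inequality~\citep{Ville1939}, which states that a nonnegative supermartingale started at $1$ has supremum at least $x$ with probability at most $1/x$. The expected number of exceptional uses is thus finite.

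At any other use with $k\ge1$ and $m<n$, we have $\bar R^*\le U_{e^*}(m)\le U_e(m)$, so
\[
\Delta_e-\frac{K_e}{T_0}\le b_k+\sqrt{\frac{2\log k}k}+\sqrt{\frac{8\log n}k}.
\]
Once $k$ exceeds a constant independent of $n$, this forces $k\le8\log n/g^2$. Hence $\E[N_e(n)]\le8\log n/g^2+O(1)$. For large $n$ this is at most $32\log n/\Delta_e^2\le32\log n/(\Delta_e-2K_e/T_n)^2$, and~\eqref{eq:decomp} gives the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
We have $\Delta_e\to1$, $K_e/T_n\to0$, $\log n\sim\log L$ and $\sum_{m<n}1/T_m=O(\log\log L)$. The right side of~\eqref{eq:original} is therefore $(32\cdot1.48+o(1))\log L$, as claimed.

Since $\bar R^*=1$, the regret is nonnegative and nondecreasing. Let $n'=\lfloor L/\log L\rfloor$. Iterations $0,\dots,n'$ take $O(L^2)$ time steps, so with probability $1-o(1)$ they contain no reset. By coupling, it suffices to study the process with resets switched off and the same constants in the indices, and to show that $r(n')\ge49.5\log L$ with probability $1-o(1)$.

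Both experts have been tried by iteration $2$. For $m\ge2$, write $k=N_e(m)$, let $A$ be the empirical mean of $e$, and put $B=\sqrt{8\log m/k}$. Then
\[
U_e(m)=A+0.48+B,\qquad U_{e^*}(m)=1+\frac4{T_0}+\sqrt{\frac{8\log m}{m-k}} .
\]
All implied constants below are absolute.

\emph{Expert $e$ is used rarely.} Each use of $e$ has $X_m\le L/T_0=0.24$, so $A\le0.24$. Choosing $e$ requires $A+B\ge0.52$, and hence $B\ge0.28$. It follows that $N_e(m)=O(\log m)$.

\emph{Eventually $e$ is never used twice in a row.} Let $D_m=U_e(m)-U_{e^*}(m)$, and suppose that $m\ge3$, $e_{m-1}=e^*$ and $e_m=e$. Then $D_{m-1}\le0$. A use of $e^*$ changes each index by $O(1/m)$, because $m-k=m-O(\log m)$. Thus $D_m\le O(1/m)$.

The use of $e$ at iteration $m$ does not lower the index of $e^*$. Using $\sqrt{k/(k+1)}\le1-\frac1{2(k+1)}$ and $A+B/2\ge0.26$, we get
\[
D_{m+1}\le D_m+\frac{X_m-A-B/2}{k+1}+O(1/m)\le-\frac{0.02}{k+1}+O(1/m).
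\]
Since $k=O(\log m)$, this is negative for all $m$ beyond an absolute constant $m_0$, and then $e_{m+1}=e^*$. The bound $N_e(m)=O(\log m)$ also forces a use of $e^*$ between $m_0$ and some absolute constant $m_1$. After iteration $m_1$, every use of $e$ therefore follows a use of $e^*$ and starts in state $L$.

\emph{The regret is large.} Take $m\in\{n'-1,n'\}$ with $e_m=e^*$. Then $D_m\le0$, so
\begin{equation}\label{eq:last}
A+B\le0.52+o(1).
\end{equation}
In particular $B\le1$, so $k\ge8\log m$.

The total rewards of the successive uses of $e$ after iteration $m_1$ can be drawn in advance as independent, identically distributed variables $Y_1,Y_2,\ldots\in[0,L]$, with
\[
\E Y_1=\sum_{t<L}(1-1/L)^t=\bigl(1-\exp(-1)+o(1)\bigr)L .
\]
Fix $\eta>0$. By~\eqref{eq:hoeffding} and Markov's inequality, the average of the first $j$ of them differs from $\E Y_1$ by more than $\eta L$ with probability at most $2\exp(-2j\eta^2)$. The sum of these probabilities over $j\ge\log L$ tends to $0$. All but $O(1)$ of the $k$ uses are of this kind, and all horizons up to iteration $n'$ equal $(1+o(1))T_0$. Hence $A$ converges in probability to
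\[
\beta=0.24\bigl(1-\exp(-1)\bigr)=0.1517\ldots
\]
By~\eqref{eq:last}, with probability $1-o(1)$,
\[
r(n')\ge r(m)=k(1-A)=\frac{8(1-A)\log m}{B^2}\ge\left(\frac{8(1-\beta)}{(0.52-\beta)^2}-o(1)\right)\log L .
\]
The constant on the right is $50.03\ldots$, which completes the proof.
\end{proof}

\end{document}
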